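\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,fancybox,hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}

\title{MGUP as Biased SGD: A Short Convergence Proof\\ without Momentum Tracking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The MGUP optimizer of Chang and Yuan multiplies the Adam update by a mask that depends on the current stochastic gradient. Their main theorem gives an explicit $\mathcal{O}(\log T/\sqrt T)$ bound on the average expected squared gradient norm. Its proof, like the simplest earlier proof of such a bound, tracks the error between the momentum and the true gradient. We give a proof in which this error never appears. Shifting the iterate by a constant multiple of the raw momentum turns the method into SGD with a bias that is shorter than the momentum. The usual SGD descent estimate and convexity of the squared norm then finish the argument. We recover the theorem with its original step-size condition and a smaller constant. We also show by a counterexample that the companion high-probability statement, for constant momentum, is false as stated.
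\end{abstract}

\section{Introduction}

Several recent optimizers adjust their steps according to how well the momentum agrees with the current gradient. Cautious Optimizers~\cite{cautious} skip the coordinates where the two disagree. MGUP, due to Chang and Yuan~\cite{mgup}, ranks the coordinates by agreement, lengthens the Adam~\cite{adam} step on the best ones, and shortens it on the others. The obstacle to analyzing such methods is that the mask is correlated with the noise and can jump at every iteration.

The main result of Chang and Yuan, their general nonconvex theorem~\cite[Theorem~4.1]{mgup}, gives convergence in expectation when the momentum parameter increases to one. It rests on four lemmas, which together show that the momentum follows the true gradient. The simplest earlier argument we know for a bound of this type is that of Guo et al.~\cite{guo}, and it has the same design. The decrease of the objective depends on the tracking error, the tracking error depends on the movement of the iterates, and the two estimates must be balanced against each other. This suggests a question:
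\begin{center}
\shadowbox{\begin{minipage}{0.9\textwidth}
\itshape Can one prove convergence of masked Adam without ever estimating the distance between the momentum and the gradient?
\end{minipage}}
\end{center}
One can. It is enough to know that the momentum, being an average of gradients, is on average no longer than they are. The paper makes three contributions.
\begin{itemize}
\item We rewrite masked Adam exactly as biased SGD. The mask and the preconditioner enter only through one bound on the length of the bias.
\item We prove \cite[Theorem~4.1]{mgup}, including its explicit constant, from one short lemma. The whole proof is in Appendices~\ref{app:lemma} and~\ref{app:proof}. The only result it quotes is the quadratic upper bound for smooth functions.
\item We show that the other convergence statement, \cite[Theorem~4.2]{mgup}, fails on a two-dimensional convex problem, so it admits no proof.
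\end{itemize}

\section{Related Work}

The problem throughout is
\[
\min_{x\in\mathbb{R}^d} f(x),\qquad f(x)=\E_\xi[f(x;\xi)],
\]
with $f$ smooth but not necessarily convex. From independent samples $\xi_t$ and weights $a_t\in(0,1]$, a momentum method forms $g_t=\nabla f(x_t;\xi_t)$ and $m_t=(1-a_t)m_{t-1}+a_tg_t$. Two ways of analyzing it are relevant here: \textit{(i)} tracking the momentum error, and \textit{(ii)} shifting the iterates.

The first approach studies $s_t=m_t-\nabla f(x_t)$ through a recursion of the form
\[
\E\|s_t\|^2\le(1-a_t)\E\|s_{t-1}\|^2+\frac{L^2}{a_t}\E\|x_t-x_{t-1}\|^2+2a_t^2\sigma^2 .
\]
It is proved by splitting $s_t$ into old error, gradient drift and noise, and applying Young's inequality with a weight tuned to $a_t$. Guo et al.~\cite{guo} quote it from Wang, Fang and Liu~\cite{wang}. They combine it with a descent inequality in the preconditioned norm, in which they reserve a negative term to absorb the movement $\|x_t-x_{t-1}\|^2/a_t$. The insight that increasing momentum copes with any preconditioner bounded above and below is theirs, and they also allow the variance to grow with the gradient. The tracking error likewise underlies \cite[Theorem~4.1]{mgup} and the recent analysis of alignment-gated momentum~\cite{agam}.

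The second approach studies the points $x_t+\frac{\beta_1}{1-\beta_1}(x_t-x_{t-1})$, along which the heavy-ball method with momentum parameter $\beta_1$ becomes a gradient method~\cite{ghadimi,yan}. The version closest to ours is that of Mai and Johansson~\cite{mai}, which has no preconditioner. They take the step size proportional to the averaging weight and include the squared momentum in their potential. For Adam, the shift contains the preconditioner, so its changes from step to step must be controlled~\cite{hong,jin}. The changes of a mask are not small.

We borrow the shift, but take it along the \emph{raw} momentum with a \emph{constant} coefficient, and we regard the entire effect of the preconditioner and mask as a bias. To our knowledge this use of the shift is new. The remaining tools are standard. Comparing gradients at real and virtual points is the perturbed iterate method~\cite{mania}. Our bound on the bias has the form of the contraction property of sparsifiers~\cite{stich}, and the descent estimate is modeled on the one for biased SGD~\cite{biased}. Table~\ref{tab} lists what is saved.

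\begin{table}[h]
\centering
\caption{Ingredients of three proofs of convergence in expectation.}
\label{tab}
\begin{tabular}{lccc}
\toprule
 & \cite{mgup} & \cite{guo} & Here\\
\midrule
Descent inequality for $f$ & yes & yes & yes\\
Estimate for the momentum & tracking & tracking & convexity\\
Young's inequality with time-dependent weight & yes & yes & no\\
Movement of $x_t$ enters the momentum estimate & yes & yes & no\\
Norms weighted by the preconditioner & yes & yes & no\\
Initial tracking error & yes & yes & no\\
\bottomrule
\end{tabular}
\end{table}

\section{The Proposed Method}

We first fix the algorithm. Take $\eta,\rho,\epsilon>0$ and $\beta_2,\gamma\in(0,1]$, and put $a_t=t^{-1/2}$. Starting from a given $x_1$ and $m_0=v_0=0$, MGUP-AdamW without weight decay, with $\beta_{1,t}=1-a_t$ and $\eta_t=\eta a_t/\rho$, is
\begin{equation}\label{eq:alg}
\begin{aligned}
m_t&=(1-a_t)m_{t-1}+a_tg_t, & v_t&=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\\
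x_{t+1}&=x_t-\eta_t\,\phi_t\odot m_t/b_t, & b_t&=\sqrt{v_t}+\epsilon .
\end{aligned}
\end{equation}
Vector operations are coordinate-wise. The mask $\phi_t\in[\gamma,1/\gamma]^d$ may be any function of $\xi_1,\dots,\xi_t$.

\begin{remark}\label{rem:mask}
The MGUP mask with ratio $\tau$ equals $1/\tau$ on the $\lfloor\tau d\rfloor$ coordinates with the largest scores $m_{t,i}g_{t,i}/b_{t,i}$, and $\tau$ elsewhere. This is the case $\gamma=\tau$. The proof in \cite[Appendix~C]{mgup} instead normalizes the mask to $\{\gamma,1\}$ and uses $b_t=\max(\sqrt{v_t},\epsilon)$. Our proof applies verbatim to either mask and either denominator.
\end{remark}

Our method of proof has three steps.

\medskip\noindent
$\blacktriangleright$ \textbf{Step 1}: Compare with a scalar step. Write $x_t=x_{t-1}-ca_t(m_{t-1}-w_t)$, where the constant $c$ is so large that no coordinate has step size above $ca_t$. The vector $w_t$ is the unused part of the momentum, and it is known before $g_t$ is drawn. Every coordinate uses at least a fixed fraction $\theta>0$, so $\|w_t\|\le(1-\theta)\|m_{t-1}\|$.

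\medskip\noindent
$\blacktriangleright$ \textbf{Step 2}: Shift. The points $z_t=x_t-cm_t$ satisfy $z_t=z_{t-1}-ca_t(g_t-w_t)$. This is SGD with bias $-w_t$.

\medskip\noindent
$\blacktriangleright$ \textbf{Step 3}: Use convexity. Up to noise, $\|m_{t-1}\|^2$ is on average at most $\|\nabla f(x_t)\|^2$. Hence the bias cancels at most a fraction $1-\theta$ of the descent.

\section{Convergence Analysis}

We work under the three assumptions of \cite[Theorem~4.1]{mgup}. Norms are Euclidean.

\begin{assumption}\label{as:1}
The infimum $f^*=\inf f$ is finite.
\end{assumption}

\begin{assumption}\label{as:2}
The gradient $\nabla f$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}\label{as:3}
There are $\sigma,M>0$ such that, at every $x$,
\[
\E[\nabla f(x;\xi)]=\nabla f(x),\qquad \E\|\nabla f(x;\xi)-\nabla f(x)\|^2\le\sigma^2,\qquad \|\nabla f(x;\xi)\|\le M .
\]
The upper bound $M$ is chosen to be at least $\epsilon$ (see Remark~\ref{rem:eps}).
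\end{assumption}

The constants of \cite{mgup} are $u_{\min}=\epsilon/\eta$, $u_{\max}=M/(\eta\gamma)$, and $\varepsilon_{\min}=\min(\varepsilon_1,\varepsilon_2,\varepsilon_3)$, where
\[
\varepsilon_1=\frac{\sigma^2}{L},\qquad
\varepsilon_2=\frac1\rho\Big(\frac{u_{\min}^2}{2u_{\max}^3}-\frac{5L}{\rho u_{\min}^2}\Big),\qquad
\varepsilon_3=\frac1{2L}.
\]
With $\Delta=f(x_1)-f^*$, the bound stated there is
\[
\hat G=\frac{3L^2\eta^2+3\rho^2\epsilon^2}{\rho^2\epsilon^2T}
\Big(\frac{\Delta+2\sigma^2L^{-1}\log(T+1)}{\varepsilon_{\min}}\sqrt T-2(\sqrt T-1)\Big).
\]
We obtain it with a factor $\kappa^2$ to spare, where $\kappa=u_{\max}/u_{\min}=M/(\gamma\epsilon)\ge1/\gamma\ge1$.

\begin{theorem}\label{th:main}
Suppose that Assumptions~\ref{as:1}--\ref{as:3} hold and $\rho>10Lu_{\max}^3/u_{\min}^4$. For every $T\ge1$, the iterates \eqref{eq:alg} satisfy
\[
\frac1T\sum_{t=1}^T\E\|\nabla f(x_{t+1})\|^2
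\le\frac{6\rho u_{\max}}{\sqrt T}\Big(\Delta+\frac{\sigma^2}{L}\log(T+1)\Big)
\le\frac{\hat G}{\kappa^2}\le\hat G .
\]
\end{theorem}

\begin{remark}\label{rem:eps}
Every $\epsilon>0$ is covered, since $M$ can be enlarged. The convention $M\ge\epsilon$ is used tacitly in \cite[Lemma~C.2]{mgup}, which bounds $\max(\epsilon,\sqrt{v_{t,i}})$ by $M$. It cannot simply be dropped. Take $\nabla f(x_1)\ne0$ and let $\epsilon\to\infty$ with everything else fixed. The condition on $\rho$ eventually holds and the steps tend to zero, so the left side tends to $\|\nabla f(x_1)\|^2$. Meanwhile $\varepsilon_2\to\infty$, so the limit of $\hat G$ is $\mathcal{O}(\log T/\sqrt T)$, which is smaller for large $T$.
\end{remark}

We turn to high probability. By Markov's inequality, the average in Theorem~\ref{th:main}, without the expectation, is at most $\hat G/\delta$ with probability at least $1-\delta$. The claim of \cite[Theorem~4.2]{mgup} concerns a different schedule, namely a constant $\beta_1\in[0,\beta_2)$ and
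\begin{equation}\label{eq:const}
a_t=1-\beta_1,\qquad\beta_2=1-\frac1T,\qquad
\eta_t=\frac{C_0}{\sqrt T}\cdot\frac{\sqrt{1-\beta_2^t}}{1-\beta_1^t}.
\end{equation}
Under Assumptions~\ref{as:1} and~\ref{as:2}, for unbiased gradients with bounded coordinate variances, it asserts that $\frac1T\sum_{t\le T}\|\nabla f(x_t)\|^2=\tilde{\mathcal{O}}(T^{-1/2})$ with probability at least $1-2\delta$, for any $\delta\in(0,1/2)$. The next result contradicts this at $\delta=1/4$, with the default ratio $\tau=1/2$.

\begin{proposition}\label{prop}
Let $d=2$, $\tau=1/2$, $\epsilon=1$, $C_0>0$ and $\beta_1\in[0,1/4]$. There are a convex problem satisfying Assumptions~\ref{as:1}--\ref{as:3} and a starting point with the following property. For every $T\ge2$, the iterates \eqref{eq:alg} with the MGUP mask and schedule \eqref{eq:const} satisfy
\[
\mathbb{P}\big(\|\nabla f(x_t)\|=1/3\ \text{ for all } t\le T\big)\ge17/18 .
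\]
\end{proposition}

\begin{remark}
The proof of \cite[Lemma~E.9]{mgup} treats multiples of $\phi_{t,i}(g_t-\nabla f(x_t))_i$ as martingale differences, although $\phi_t$ depends on $g_t$. The example exploits this dependence.
\end{remark}

\section{Conclusion}

With increasing momentum, MGUP-AdamW is biased SGD in the variable $x_t-cm_t$. Its convergence theorem then follows from one descent estimate and one use of convexity. Bounded gradients and the positivity of $\gamma$ serve only to keep the coordinate step sizes within a fixed ratio of each other. Like the original theorem, our argument excludes weight decay and ties the step size to $1-\beta_{1,t}$. Proposition~\ref{prop} rules out a guarantee for every constant $\beta_1$, but it does not address constant values close to one.

\appendix
\section*{\LARGE Appendix}

\begin{itemize}
\item Appendix~\ref{app:ce} proves Proposition~\ref{prop}. It is not used afterwards.
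\item Appendix~\ref{app:lemma} proves the one lemma behind Theorem~\ref{th:main}.
\item Appendix~\ref{app:proof} deduces the theorem by substituting the constants.
\end{itemize}

\section{Counterexample: Constant Momentum}\label{app:ce}

As in \cite{reddi} and in the example for $\gamma=0$ in \cite[Appendix~A]{mgup}, we let the step size favor the samples that point the wrong way.

\begin{proof}[Proof of Proposition~\ref{prop}]
Let $H(y)=y^2/2$ for $|y|\le1$ and $H(y)=|y|-1/2$ otherwise. Take $\xi=(A,B)$ uniform on $\{(-1,0),(1,3),(1,-3)\}$, and set
\[
f((y,y');\xi)=A\,H(y)+B\,y',\qquad\text{so that}\qquad f(y,y')=H(y)/3 .
\]
This is convex and satisfies the assumptions. Start at $x_1=(1+3C_0,0)$.

\smallskip\noindent
$\blacktriangleright$ \textbf{The mask.} Suppose $x_{s,1}\ge1$ for all $s\le t$. Then $g_s=\xi_s$ for $s\le t$, so $|m_{s,1}|\le1$, $|m_{s,2}|\le3$, $v_{t,1}=1-\beta_2^t$ and $v_{t,2}\le9$. Consequently
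\[
m_{t,i}\,g_{t,i}\ge(1-2\beta_1)g_{t,i}^2\ge g_{t,i}^2/2,\qquad i=1,2 .
\]
The first score therefore lies in $(0,1]$. The second is $0$ if $A_t=-1$ and at least $9/8$ if $A_t=1$. Hence $\phi_{t,1}=2$ in the former case and $\phi_{t,1}=1/2$ in the latter. Put $Y_t=1$ and $Y_t=-1/2$ in these two cases, respectively. Then
\[
x_{t+1,1}-x_{t,1}=-r_t\phi_{t,1}m_{t,1}\ge r_tY_t,\qquad
r_t:=\frac{\eta_t}{1+\sqrt{1-\beta_2^t}}\le\frac{C_0}{\sqrt T}.
\]

\noindent
$\blacktriangleright$ \textbf{The trajectory.} The $r_t$ are deterministic. The $Y_t$, defined from $A_t$ for all $t$, are independent with mean $0$ and variance $1/2$. Kolmogorov's maximal inequality gives
\[
\mathbb{P}\Big(\max_{t\le T}\Big|\sum_{s\le t}r_sY_s\Big|\ge3C_0\Big)
\le\frac{\sum_{s\le T}r_s^2/2}{9C_0^2}\le\frac1{18}.
\]
Outside this event, induction on $t$ shows that $x_{t,1}\ge1$ for all $t\le T$, and so $\nabla f(x_t)=(1/3,0)$.
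\end{proof}

\section{Expectation Convergence Lemma}\label{app:lemma}

\subsection{Definition}

Write $\nabla_t=\nabla f(x_t)$, and let $\E_t$ be expectation given $\xi_1,\dots,\xi_{t-1}$. For deterministic $a_t\in(0,1]$, a fixed $x_0$ and $m_0=0$, consider
\begin{equation}\label{eq:rec}
x_t=x_{t-1}-ca_t(m_{t-1}-w_t),\qquad m_t=(1-a_t)m_{t-1}+a_tg_t\qquad(t\ge1),
\end{equation}
where $w_t$ is a function of $\xi_1,\dots,\xi_{t-1}$, $\E_tg_t=\nabla_t$, and $\E_t\|g_t-\nabla_t\|^2\le\sigma^2$.

\subsection{Lemma~\ref{lem}}

\begin{lemma}\label{lem}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold. If $0<2Lc\le\theta\le1/2$ and $\|w_t\|\le(1-\theta)\|m_{t-1}\|$ for all $t$, then for every $N\ge1$,
\[
\theta\sum_{t=1}^Na_t\,\E\|\nabla_t\|^2\le\frac2c\big(f(x_0)-f^*\big)+\sigma^2\sum_{t=1}^Na_t^2 .
\]
\end{lemma}

\begin{proof}
Put $z_t=x_t-cm_t$. Fix $t$ and abbreviate $a=a_t$, $m=m_{t-1}$, $w=w_t$, $h=\nabla_t-w$. By \eqref{eq:rec},
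\[
z_t=z_{t-1}-ca(g_t-w),\qquad\|x_t-z_{t-1}\|=c\|(1-a)m+aw\|\le c\|m\| .
\]
The direction $g_t-w$ has conditional mean $h$ and variance at most $\sigma^2$. Therefore
\begin{align}
\tfrac2c\big(\E_tf(z_t)-f(z_{t-1})\big)
&\stackrel{(\bullet)}{\le}-2a\langle\nabla f(z_{t-1}),h\rangle+Lca^2(\|h\|^2+\sigma^2)\notag\\
&\stackrel{(\circ)}{\le}-2a\langle\nabla_t,h\rangle+Lca(\|m\|^2+2\|h\|^2)+Lca^2\sigma^2\notag\\
&\stackrel{(\star)}{=}-a\|\nabla_t\|^2+a(\|w\|^2+Lc\|m\|^2)-a(1-2Lc)\|h\|^2+Lca^2\sigma^2\notag\\
&\stackrel{(\ast)}{\le}-a\|\nabla_t\|^2+(1-\theta)a\|m\|^2+\theta a^2\sigma^2 .\label{eq:descent}
\end{align}
Here $(\bullet)$ is the bound $f(z')\le f(z)+\langle\nabla f(z),z'-z\rangle+\frac L2\|z'-z\|^2$. Step $(\circ)$ uses $\|\nabla f(z_{t-1})-\nabla_t\|\le Lc\|m\|$, $2\|m\|\|h\|\le\|m\|^2+\|h\|^2$ and $a\le1$. Step $(\star)$ expands $\|w\|^2=\|\nabla_t-h\|^2$. Step $(\ast)$ uses $Lc\le\theta/2$ and $(1-\theta)^2+\theta/2\le1-\theta$.

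Next, by convexity of the squared norm,
\begin{equation}\label{eq:convex}
\E_t\|m_t\|^2\le\|(1-a)m+a\nabla_t\|^2+a^2\sigma^2\le(1-a)\|m\|^2+a\|\nabla_t\|^2+a^2\sigma^2 .
\end{equation}
Add $1-\theta$ times \eqref{eq:convex} to \eqref{eq:descent}. With $V_t=\frac2c(f(z_t)-f^*)+(1-\theta)\|m_t\|^2\ge0$, the result is
\[
\E_tV_t+\theta a_t\|\nabla_t\|^2\le V_{t-1}+a_t^2\sigma^2 .
\]
Take expectations and sum over $t$, noting that $V_0=\frac2c(f(x_0)-f^*)$.
\end{proof}

\section{Proof of Theorem~\ref{th:main}}\label{app:proof}

\begin{proof}
Put $q=\eta/(\rho\epsilon)$, so that the condition on $\rho$ reads $10Lq\kappa^3<1$. Choose
\[
c=\frac{3q\kappa}2,\quad\theta=\frac1{3\kappa^2},\qquad\text{so that}\qquad
2Lc<\frac{3}{10\kappa^2}<\theta<\frac12,\quad c\theta=\frac{q}{2\kappa}=\frac1{2\rho u_{\max}} .
\]
For $t\ge2$, the update \eqref{eq:alg} is $x_t=x_{t-1}-a_t\,p_t\odot m_{t-1}$, where $p_t=\sqrt{t/(t-1)}\;\eta\phi_{t-1}/(\rho b_{t-1})$. Since $0\le v_{t,i}\le M^2$, we have $\epsilon\le b_{t,i}\le2M$, and hence
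\[
c\theta=\frac{\eta\gamma}{2\rho M}\le p_{t,i}\le\frac{\sqrt2\,q}{\gamma}\le c .
\]
Thus \eqref{eq:rec} holds with $w_t=(1-p_t/c)\odot m_{t-1}$, and $\|w_t\|\le(1-\theta)\|m_{t-1}\|$. For $t=1$ it holds with $x_0=x_1$ and $w_1=0$.

Apply Lemma~\ref{lem} with $N=T+1$, and write $\ell=\log(T+1)$. We have $a_t\ge(2T)^{-1/2}$ for $t\le N$, and $\sum_{t\le N}a_t^2\le1+\ell\le3\ell$. Therefore
\[
\frac1T\sum_{t=1}^T\E\|\nabla f(x_{t+1})\|^2
\le\sqrt{\frac2T}\cdot\frac{2\Delta+3c\sigma^2\ell}{c\theta}
\le\frac{6\rho u_{\max}}{\sqrt T}\Big(\Delta+\frac{\sigma^2\ell}{L}\Big),
\]
where the last step uses $2\sqrt2\le3$ and $\sqrt2\,c\le1/L$. This is the first inequality of the theorem.

It remains to compare with $\hat G$. Since $\varepsilon_{\min}\le\sigma^2/L$, we have $2(\sqrt T-1)\le\sqrt T\log T\le\sqrt T\sigma^2\ell/(L\varepsilon_{\min})$. The prefactor of $\hat G$ is at least $3/T$, and $0<\varepsilon_{\min}\le\varepsilon_2\le1/(2\rho u_{\max}\kappa^2)$. Hence
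\[
\hat G\ge\frac{3}{\varepsilon_{\min}\sqrt T}\Big(\Delta+\frac{\sigma^2\ell}L\Big)
\ge\kappa^2\cdot\frac{6\rho u_{\max}}{\sqrt T}\Big(\Delta+\frac{\sigma^2\ell}L\Big).\qedhere
\]
\end{proof}

\end{document}
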